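# Limits of Partial Adaptivity in Stochastic Multi-round Submodular Optimization with Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In Stochastic Budgeted Multi-round Submodular Maximization (SBMSm), a budget $B$ is spent over independent rounds, each offering $n$ items. A *partially adaptive* policy divides the budget among the rounds before observing anything. Auletta, Ferraioli and Vinci gave a $0.316$-approximate greedy policy of this kind. They also placed the *budget-adaptivity gap*, the worst ratio between the fully and the partially adaptive optimum, between $e/(e-1)\approx1.582$ and $2$.

We prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time partially adaptive policy has a constant approximation factor larger than
$$\rho^*:=1-\exp\Big(-\int_0^1\frac{1-e^{-u}}{u}\,du\Big)\approx0.549 .$$
The proof uses rounds that consist of a search for a single prize. On such rounds, the greedy policy with exact expected increments attains $\rho^*$.

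We then show that neither known bound on the gap is tight. The gap is larger than $1.6$ and at most $1.96$, and it is at most $1+1/\sqrt2\approx1.707$ when $B\ge(2+\sqrt2)n$. For these budgets, $1+1/\sqrt2$ is the exact gap of a wider class, defined by the property from which the bound $2$ was derived.

**Keywords:** Adaptive Submodularity; Adaptivity Gaps; Hardness of Approximation.

## 1 Introduction

Consider a campaign that runs over several periods with one overall budget. In each period the planner selects items one at a time and observes their effect. The planner may decide when to close a period on the basis of these observations, or may fix the spending of every period beforehand. The second option is easier to manage, and it is natural to ask how much it costs.

Auletta, Ferraioli and Vinci [2] formalized this question through the SBMSm problem, which includes multi-round influence maximization and stochastic probing. Their objectives are *strongly adaptive submodular*. This means that they are adaptive submodular and also satisfy what we call the *restart property*: after any observations, $k$ further items are worth no more than the best $k$ items of a fresh round.

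Their results leave open the possibility that a polynomial-time partially adaptive policy obtains a $1-1/e$ fraction of the optimum. Both their lower bound on the gap and Feige's hardness result [8] stop at exactly this constant. We show that it cannot be reached even with unlimited computation, and that efficient policies face a considerably lower barrier.

**Related Works.** Adaptive submodularity and the $(1-1/e)$ guarantee of the adaptive greedy policy are due to Golovin and Krause [10]. To our knowledge, the bounds of [2] are the best available for partially adaptive policies.

The classical adaptivity gap compares adaptive policies with entirely non-adaptive ones. For monotone submodular objectives and independent items, it is $e/(e-1)$ under a matroid constraint [1] and $2$ under prefix-closed constraints [4]. For influence maximization with full-adoption feedback, it was recently shown to be at least $2.618$ [5]. Such lower bounds do not automatically apply here, since a partially adaptive policy keeps all its adaptivity within each round.

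We use several known ideas. The lower bounds of [1, 2] repeat a search whose duration is geometric, and two of our constructions modify this search. Our reduction starts from an extension of Feige's theorem proved in [7]. Hardness of coverage at many scales was used earlier for min-sum set cover [9]. Our upper bound refines the block decomposition of [2] by a random shift, as in [11], and applies a theorem of Wang and Wang [12]. Choosing the blocks resembles the scheduling of inspections [3, 6], and our extremal distribution is a discrete analogue of the waiting time in an M/D/1 queue.

**Our Contribution.** We give three constructions, together with positive results that measure their strength.

First, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time partially adaptive policy is $(\rho^*+\epsilon)$-approximate (Theorem 1). The hard instances consist of *search rounds*, in which there is one prize and an unsuccessful item reveals only that it failed. With exact expected increments, the greedy policy of [2] is $\rho^*$-approximate on all SBMSm instances made of search rounds (Theorem 2). On general instances, we raise its guarantee under exact increments from $0.316$ to $0.370$ (Corollary 1).

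Second, the budget-adaptivity gap of SBMSm exceeds $1.6$ (Theorem 3). The instance contains a fast search method that becomes available only after some budget has been invested.

Third, we determine how far the restart property can take the upper bound when $B\ge(2+\sqrt2)n$. It implies a gap of at most $1+1/\sqrt2$ for these budgets, and at most $1.96$ for all budgets (Theorem 4). The constant $1+1/\sqrt2$ is approached by objectives that have the restart property and are monotone submodular in every state, but are not adaptive submodular (Theorem 5).

We do not determine the exact gap of SBMSm itself. Our constructions use dependent item states, as the model allows, and we do not claim these lower bounds for the two applications treated in [2].

## 2 Model and Definitions

### 2.1 The Problem

An instance has $T$ rounds, a set $V$ of $n$ items and an integer budget $B<nT$. In round $t$, a state $\eta_t=(\eta_t(v))_{v\in V}$ is drawn from a known distribution. Different rounds are independent. Selecting $v$ reveals its local state $\eta_t(v)$, and the observations made on a set $S$ form a *partial state* $\psi$ on $S$. Round $t$ pays $f_t(S,\eta_t)$, where $f_t$ is monotone in $S$ and $f_t(\emptyset,\eta_t)=0$.

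A policy visits the rounds in order and selects at most $B$ items in total. It is *partially adaptive* if it fixes the budget of each round in advance. We write $OPT$ and $OPT_P$ for the best expected values of arbitrary and of partially adaptive policies. Approximation factors are measured against $OPT$. The *budget-adaptivity gap* of a class of instances is the supremum of $OPT/OPT_P$.

Let $\phi_t(k)$ be the best expected value obtainable in round $t$ with at most $k$ items. Let $\Delta_t(v\mid\psi)$ be the expected increment of $f_t$ due to $v$, given $\psi$.

**Definition 1 ([2, 10]).** Round $t$ is *adaptive submodular* if $\Delta_t(v\mid\psi)\ge\Delta_t(v\mid\psi')$ whenever $\psi'$ extends $\psi$. It has the *restart property* if, given any partial state, every policy that selects at most $k$ further items has expected increment at most $\phi_t(k)$. In an SBMSm instance, every round has both properties.

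The model of [2] also asks for polynomially bounded objectives and for efficient evaluation and conditional sampling. These requirements matter only in Theorem 1, since our other constructions repeat one fixed finite round.

### 2.2 Basic Tools

Let $g_t(k)$ be the expected value of $k$ steps of the adaptive greedy policy in round $t$. Both $\phi_t$ and $g_t$ are constant for $k\ge n$. We extend them to real arguments by linear interpolation, and omit $t$ when discussing a single round.

We write MultiGr for the greedy partially adaptive policy of [2], run with exact expected increments. We need two facts from [2, Lemmas 2–4].

* **(F1)** If $x_t\ge0$ are reals with $\sum_tx_t\le B$, then $\sum_t\phi_t(x_t)\le OPT_P$.
* **(F2)** For adaptive submodular rounds, $g_t$ is concave and $g_t\ge(1-1/e)\phi_t$. MultiGr maximizes $\sum_tg_t(b_t)$ over integer allocations, so its value is at least $\sum_tg_t(x_t)$ for every $x$ as in (F1).

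To pass from real to integer allocations, add one uniform number from $[0,1)$ to all partial sums of $x$ and round them down. This preserves the interpolated values in expectation.

Fix an optimal policy. Let $K_t$ be the number of items it selects in round $t$, and $v_t$ its expected value there. By independence, it acts in each round as a randomized single-round policy. We choose numbers $d_t$ with
$$\mathbb E[K_t]\le d_t\le n,\qquad \sum_td_t=B. \tag{1}$$
Rounds with $d_t=0$ contribute nothing and will be ignored.

The next lemma turns a single round into a lower-bound instance.

**Lemma 1.** *Repeat a round $T$ times, with total budget $B$.*

*(a) If $\Phi$ is concave and non-decreasing, and $\phi(k)\le\Phi(k)$ for all integers $k\ge0$, then $OPT_P\le T\,\Phi(B/T)$.*

*(b) Suppose $f\le F$, and some single-round policy of value $v$ selects at most $\bar K$ items, and at most $d<B/T$ in expectation. Then*
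$$OPT\ge T\Big(v-\frac{FT\bar K^2}{(B-Td)^2}\Big).$$

*If both hypotheses hold and $B=\lceil Td+T^{2/3}\rceil$, then $\liminf_{T\to\infty}OPT/OPT_P\ge v/\Phi(d)$.*

*Proof.* Part (a) is Jensen's inequality. For (b), run the policy in every round until the budget is exhausted. By Chebyshev's inequality, an unconstrained execution exceeds $B$ with probability at most $T\bar K^2/(B-Td)^2$. In that event we lose at most $TF$. ∎

Finally, to *share* a bit string among $j$ items means to include in their local states $j$ random strings, uniform subject to their bitwise XOR being the given string. Any $j-1$ shares are uniform and independent of the string.

## 3 Partially Adaptive Approximation

Let
$$\operatorname{Ein}(z):=\int_0^z\frac{1-e^{-u}}u\,du=\int_{\ln(1/z)}^\infty\big(1-\exp(-e^{-u})\big)\,du,$$
so that $\rho^*=1-e^{-\operatorname{Ein}(1)}$.

**Definition 2.** In a *search round*, every item has exactly one *losing* local state, and with positive probability all items lose. The objective is $0$ if all selected items lose, and is a fixed prize otherwise. We write $h(S):=-\ln\mathbb P[\text{all items of }S\text{ lose}]$.

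Normalize the prize to $1$. After all items of $S$ have lost, the expected increment of a set $S'$ is $1-e^{-(h(S\cup S')-h(S))}$. Moreover, a deterministic policy follows a fixed sequence until it wins. Hence a search round is adaptive submodular exactly when $h$ is submodular, and in that case it also has the restart property. Furthermore,
$$\phi(k)=\max_{|S|\le k}\big(1-e^{-h(S)}\big). \tag{2}$$

### 3.1 Hardness

**Theorem 1.** *Fix $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time partially adaptive policy is $(\rho^*+\epsilon)$-approximate for SBMSm. This holds even for identical search rounds in which $e^{-h(S)}$ is computable in polynomial time.*

For a family of subsets of a universe $U$, let $\operatorname{cov}(S)$ be the fraction of $U$ covered by a subfamily $S$. We use the following result.

**Proposition 1 ([7, Proposition 3.2], extending [8]).** *For all $M>1$ and $0<\gamma<1/e$, given a set system and an integer $k$, it is NP-hard to distinguish between these cases:*

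* *YES: some $k$ sets cover $U$;*
* *NO: $\operatorname{cov}(S)\le1-e^{-|S|/k}+\gamma$ whenever $|S|\le Mk$.*

*Proof of Theorem 1.* We may assume $\rho^*+\epsilon\le1$. Let $\mu:=\epsilon/24$ and $q:=\lceil\mu^{-2}\rceil$. Apply Proposition 1 with $\gamma=1/q$ and $M=\ln q$. The NO inequality then holds for every $S$, since its right-hand side exceeds $1$ when $|S|>Mk$.

*The instance.* Define $z_0:=1$ and, for $i=1,\dots,q$,
$$\lambda_i:=\mu e^{z_{i-1}},\qquad z_i:=z_{i-1}e^{-\lambda_i}.$$
Then $\mu\le\lambda_i\le e\mu$ and $z_q\le e^{-1/\mu}\le\mu$.

The items are the sets of $q$ disjoint copies of the set system. Every element of the $i$-th universe is *marked* independently with a rational probability $p_i$, chosen so that
$$\lambda_i\le\lambda_i':=-|U|\ln(1-p_i)\le\lambda_i+\mu/q .$$
The local state of an item is the set of its marked elements. The empty set is the losing state, and the prize is $1$.

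If $S_i$ is the part of $S$ in copy $i$, then $h(S)=\sum_i\lambda_i'\operatorname{cov}(S_i)$, which is submodular. Unobserved marks remain independent, so conditional sampling and the computation of $e^{-h(S)}$ take polynomial time. Increments are at most $1$, and a non-empty set has expected value $\Omega(1/|U|)$. Thus the round meets all requirements of SBMSm.

Let $d:=k\sum_{i=1}^qz_{i-1}$ and choose an integer $b\in[d+k,d+3k]$. Repeat the round $T:=\lceil q^2/\mu\rceil$ times, with budget $B:=Tb$. Note that $b\le k(4+1/\mu)<qk\le n$.

*The YES case.* Select a cover in copy $1$, then in copy $2$, and so on, stopping after the first copy that contains a mark. This policy has value at least $1-z_q\ge1-\mu$. It selects at most $qk$ items, and at most $d$ in expectation. Lemma 1(b) gives
$$OPT\ge T(1-2\mu). \tag{3}$$

*The NO case.* Let $x_i:=|S_i|/k$. By concavity and the identity $\lambda_ie^{-z_{i-1}}=\mu$,
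$$\lambda_i(1-e^{-x_i})\le\lambda_i(1-e^{-z_{i-1}})+\mu(x_i-z_{i-1}).$$
The sum $\sum_i\lambda_i(1-e^{-z_{i-1}})$ is a left Riemann sum, with mesh at most $e\mu$, of the decreasing function $1-\exp(-e^{-u})$. It is therefore at most $\operatorname{Ein}(1)+e\mu$. The errors $\gamma$ contribute at most $e\mu$ to $h(S)$, and the differences $\lambda_i'-\lambda_i$ contribute at most $\mu$. Consequently,
$$h(S)\le\operatorname{Ein}(1)+7\mu+\mu\,\frac{|S|-d}{k}.$$
By (2) and Lemma 1(a),
$$OPT_P\le T\big(1-e^{-\operatorname{Ein}(1)-10\mu}\big)\le T(\rho^*+10\mu). \tag{4}$$

By (3) and (4), a $(\rho^*+\epsilon)$-approximate partially adaptive policy has expected value per round at least $\rho^*+\epsilon-2\mu$ in the YES case, and at most $\rho^*+10\mu$ in the NO case. These bounds differ by $\epsilon/2$. Hence $O(\epsilon^{-2})$ simulations distinguish the cases with probability at least $2/3$. ∎

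### 3.2 Tightness for Search Rounds

**Theorem 2.** *If every round is an adaptive submodular search round, possibly with its own prize and distribution, then MultiGr with exact increments is $\rho^*$-approximate.*

*Proof.* By (1) and Lemma 2 below, $g_t(d_t)\ge\rho^*v_t$ for every $t$. Sum over the rounds and apply (F2). ∎

When $e^{-h(S)}$ is computable in polynomial time, so are the exact increments. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the factor $\rho^*$ is the exact threshold for polynomial-time partially adaptive policies on this class.

**Lemma 2.** *In an adaptive submodular search round, if a policy has value $v$ and selects at most $d$ items in expectation, then $g(d)\ge\rho^*v$.*

*Proof.* Normalize the prize to $1$. Since $g$ is concave and non-decreasing, it suffices to treat a deterministic policy that follows a fixed sequence of items and stops at the first win.

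Let $\lambda_1,\dots,\lambda_m$ be the positive increments of $h$ along this sequence. If there are none, then $v=0$. Otherwise, put
$$z_i:=e^{-(\lambda_1+\dots+\lambda_i)},\qquad p_i:=1-e^{-\lambda_i},\qquad \ell_i:=\lambda_i/p_i .$$
Then $v=1-z_m$. The expected number of selected items is at least $\sum_iz_{i-1}$, so we may take $d=\sum_iz_{i-1}$.

*Step 1: a differential inequality.* Let $\Gamma(x):=-\ln(1-g(x))$. Until it wins, the greedy policy maximizes the increment of $h$. For an integer $j$, the number $\Gamma(j)$ is the value of $h$ on its first $j$ items.

Set $\mu_j:=\Gamma(j+1)-\Gamma(j)$. Adding the policy's sequence to these $j$ items and using submodularity gives $\sum_i\lambda_i\le\Gamma(j)+\sum_i\min\{\lambda_i,\mu_j\}$. Equivalently,
$$\Gamma(j)\ge\sum_i(\lambda_i-\mu_j)^+ .$$
For $x\in(j,j+1)$ we have $\Gamma(x)\ge\Gamma(j)$ and $\Gamma'(x)\ge1-e^{-\mu_j}$. By concavity, $(1-e^{-\mu_j})/p_i\ge\min\{1,\mu_j/\lambda_i\}$. Hence, at every non-integer $x$,
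$$\Gamma(x)\ge\Psi(\Gamma'(x)),\qquad\text{where }\ \Psi(u):=\sum_i\lambda_i(1-u/p_i)^+ . \tag{5}$$

*Step 2: solving it.* For $x\ge0$, define $u(x)\in(0,\max_ip_i]$ by
$$\sum_i\ell_i\big(\ln(p_i/u(x))\big)^+=x,$$
and let $W(x):=\Psi(u(x))$. Differentiation gives $W'=u$, so $W=\Psi(W')$.

Since $\Psi$ is non-increasing, (5) shows that $\Gamma'>W'$ at every non-integer point where $\Gamma<W$. As $\Gamma(0)=W(0)=0$, it follows that $\Gamma\ge W$.

The number $y_i^*:=(\ln(p_i/u(d)))^+$ maximizes $\lambda_i(1-e^{-y})-u(d)\ell_iy$ over $y\ge0$. Therefore, for any $y_i\ge0$ with $\sum_i\ell_iy_i=d$,
$$\Gamma(d)\ge W(d)=\sum_i\lambda_i(1-e^{-y_i^*})\ge\sum_i\lambda_i(1-e^{-y_i}). \tag{6}$$

*Step 3: the constant.* Choose $y_i:=z_{i-1}/\ell_i=(z_{i-1}-z_i)/\lambda_i$. This is the mean of $e^{-u}$ on $[\ln(1/z_{i-1}),\ln(1/z_i)]$, an interval of length $\lambda_i$. By (6) and Jensen's inequality,
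$$\Gamma(d)\ge\operatorname{Ein}(1)-\operatorname{Ein}(z_m).$$
The function $e^{\operatorname{Ein}(z)}$ is convex, because
$$\operatorname{Ein}''(z)+\operatorname{Ein}'(z)^2=\frac{e^{-z}(z-1+e^{-z})}{z^2}\ge0 .$$
Thus $e^{-\Gamma(d)}\le(1-z_m)e^{-\operatorname{Ein}(1)}+z_m$, which is the inequality $g(d)\ge\rho^*(1-z_m)$. ∎

## 4 Budget-adaptivity Gap

We now remove all computational restrictions.

### 4.1 A Lower Bound above $e/(e-1)$

In the example of [2], every trial succeeds with the same probability. To enlarge the gap, we let the success rate rise at about the time when a fixed budget would run out.

Both conditions of Definition 1 restrict such a rise. To keep adaptive submodularity, we hide the better items among many others that look equally good but overlap with each other. To keep the restart property, we give the first selected item a bonus that pays for the time needed to locate the better items.

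**Theorem 3.** *The budget-adaptivity gap of SBMSm is at least $1/(1-e^{-0.98})>1.6$. This holds even for identical rounds with values in $\{0,1\}$ and with $B/n$ arbitrarily large.*

*Proof.* Let $N$ be a large multiple of $4$. There is a set $P$ of $N^2$ *plain* items, of which $3N/4$ are *keys*, and a *pool* $W$ of $N^3$ further items. A uniformly random subset $C\subseteq W$ of size $2N$ contains the *good* items.

Each item covers some atoms of a weighted universe, which has three parts.

* One atom of weight $1/8$ is covered by every item.
* Each plain item covers a private atom of weight $1/N$.
* The points $\omega\in\{1,\dots,2N\}^{\{0\}\cup W}$ are atoms of equal weight, with total weight $7/3$. The $i$-th good item covers those with $\omega_0=i$. An item $w\in W\setminus C$ covers those with $\omega_w=1$.

The weight covered by $S$ is the monotone submodular function
$$h_C(S)=\frac{\mathbf 1[S\ne\emptyset]}8+\frac{|S\cap P|}N+\frac73\left[1-\Big(1-\frac{|S\cap C|}{2N}\Big)\Big(1-\frac1{2N}\Big)^{|S\cap(W\setminus C)|}\right].$$

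Mark each atom of weight $a$ independently with probability $1-e^{-a}$. An item *wins* if it covers a marked atom. The objective is $1$ if some selected item wins, and $0$ otherwise. Given $C$, all items of $S$ lose with probability $e^{-h_C(S)}$.

The local state of an item tells whether it wins. In addition, every good item displays $C$, and the indicator vector of $C$ is shared among the keys.

*Adaptive submodularity.* After a win, all increments are zero. Let $\psi$ be a partial state on $S$ with no win. We claim that $h_C(S\cup\{v\})-h_C(S)$ is the same for all $C$ consistent with $\psi$.

If $S$ contains a good item, then $C$ is known. Otherwise $S\cup\{v\}$ contains at most one good item, and a single good item contributes the same factor $1-1/(2N)$ as any other pool item. This proves the claim. Hence, for every consistent $C$,
$$\Delta(v\mid\psi)=1-e^{-(h_C(S\cup\{v\})-h_C(S))}.$$
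If $\psi'$ extends $\psi$ and has no win, choose $C$ consistent with $\psi'$. The submodularity of $h_C$ gives $\Delta(v\mid\psi')\le\Delta(v\mid\psi)$.

*A policy.* Let $\pi$ select the keys, then the good items, and then the remaining plain items, stopping at the first win. For $1\le j\le N^2+2N$, the first $j$ items of this order cover weight $\Lambda(j/N)$, where
$$\Lambda(u):=\tfrac18+u+\tfrac16\min\{(u-\tfrac34)^+,2\}.$$
So $\pi$ has value at least $1-e^{-N}$. Its expected number of items is at most $1+N\int_0^\infty e^{-\Lambda(u)}du$, and
$$\int_0^\infty e^{-\Lambda(u)}du=e^{-1/8}\Big(1-\tfrac17e^{-3/4}(1-e^{-7/3})\Big)<0.8288 .$$
For large $N$, this expected number is therefore at most $d:=0.829N$.

*The restart property.* Only partial states on a set $S\ne\emptyset$ with no win need attention. Tell the continuing policy $C$ and all shares. It then learns only whether items win, so it is enough to consider a fixed set $S'$ with $1\le|S'|\le k$.

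Suppose $S'$ has $x$ plain items and $y$ pool items. Let $j:=x+\min\{y,2N\}$ and $u:=j/N$. The pool items add at most $7/(6N)$ each and at most $7/3$ in total. Hence
$$h_C(S\cup S')-h_C(S)\le u+\tfrac16\min\{u,2\}\le\Lambda(u),$$
where we used $\frac16\cdot\frac34=\frac18$. The first $j\le k$ steps of $\pi$ in a fresh round are thus worth at least as much as $S'$.

*Policies with a fixed budget.* Let $\tau:=e^{-0.98}$. We show that, uniformly in $k$ as $N\to\infty$,
$$\phi(k)\le1-\tau\,(1.829-\kappa)+o(1),\qquad\text{where }\kappa:=k/N . \tag{7}$$
This is trivial for $\kappa\ge2$, so assume $\kappa<2$.

Fix a deterministic policy with at most $k$ items. Given $C$ and the shares, let $S$ be the set it would select if every item were reported as losing. The policy fails with probability $\mathbb E[e^{-h_C(S)}]$.

Consider this hypothetical run before it has selected a good item or all the keys. Given its observations, $C$ is uniform among the $2N$-subsets of the unselected pool items. So it selects a good item before completing the keys with probability at most $4N^2/(N^3-2N)=o(1)$. Outside this event, there are two cases.

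1. $S$ contains all keys. Then $h_C(S)\le\frac18+\frac34+\frac76(\kappa-\frac34)=\frac76\kappa$.
2. $S$ contains no good item. If it contains $uN$ pool items, then
$$h_C(S)\le\tfrac18+\kappa+\tfrac73(1-e^{-u/2})-u+o(1).$$
The maximum of $\frac73(1-e^{-u/2})-u$ is $\frac13-2\ln\frac76<0.0251$. Hence $h_C(S)\le\kappa+0.151$ for large $N$.

Apply $z\le e^{z-1}$, first with $z=1.829-\kappa$ and then with $z=\frac76(1.829-\kappa)$. Since $\frac76\cdot1.829-1-\ln\frac76<0.9797$, we obtain
$$\tau(1.829-\kappa)\le\min\{e^{-\kappa-0.151},\,e^{-7\kappa/6}\}.$$
This proves (7).

The right-hand side of (7) is affine and increasing in $k$, and it equals $1-\tau+o(1)$ at $k=d$. Apply Lemma 1, letting first $T\to\infty$ and then $N\to\infty$. The gap is at least $1/(1-\tau)$, which exceeds $1.6$ because $\tau>0.3753$. ∎

### 4.2 An Upper Bound from the Restart Property

**Theorem 4.** *Suppose every round has the restart property. Then $OPT\le1.96\,OPT_P$. If moreover $B\ge(2+\sqrt2)n$, then $OPT\le(1+1/\sqrt2)\,OPT_P$.*

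We use the following consequence of the characterization of joint mixability for monotone densities.

**Proposition 2 ([12]).** *Consider finitely many distributions, the $t$-th of which has support $[0,s_t]$ and a non-increasing density there. If the sum of their means is at least $\max_ts_t$, they can be coupled so that their sum is almost surely constant.*

*Proof of Theorem 4.* Let $c:=1+1/\sqrt2$ and $s_t:=\sqrt2\,d_t$. Let $Z_t$ be uniform on $[0,s_t]$ with probability $1/c$, and zero otherwise. By Lemma 3 below,
$$v_t\le c\;\mathbb E[\phi_t(s_t-Z_t)],\qquad\text{and also}\quad \mathbb E[s_t-Z_t]=d_t. \tag{8}$$

Suppose that $\max_td_t\le(1-1/\sqrt2)B$. By (1), this holds whenever $B\ge(2+\sqrt2)n$. Then
$$\sum_t\mathbb E[Z_t]=(\sqrt2-1)B\ge\max_ts_t .$$
Spread the atom of $Z_t$ uniformly over $[0,\epsilon s_t]$, obtaining $Z_t^\epsilon$. This variable has a non-increasing density and a larger mean than $Z_t$.

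By Proposition 2, we can couple these variables so that $\sum_t(s_t-Z_t^\epsilon)$ is constant, and the constant is at most $B$. Fact (F1) then gives $\sum_t\mathbb E[\phi_t(s_t-Z_t^\epsilon)]\le OPT_P$. Letting $\epsilon\to0$ and using (8), we get $OPT\le c\,OPT_P$.

If instead some $d_t$ exceeds $(1-1/\sqrt2)B$, then $OPT\le1.96\,OPT_P$, as shown in Appendix A. ∎

**Corollary 1.** *On every SBMSm instance, MultiGr with exact increments has approximation factor at least $(2-\sqrt2)(1-1/e)>0.370$.*

*Proof.* By (8), (F2) and Jensen's inequality, $(1-1/e)v_t\le c\,g_t(d_t)$. Sum over $t$ and apply (F2). ∎

### 4.3 A Matching Example for the Restart Property

**Theorem 5.** *For every $\epsilon>0$, there are instances with $B/n$ arbitrarily large and $OPT/OPT_P\ge1+1/\sqrt2-\epsilon$, in which every round has the restart property and every $f_t(\cdot,\eta_t)$ is monotone submodular.*

*Proof.* Fix an integer $A\ge12$ and let
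$$s:=\lfloor\sqrt2A\rfloor,\qquad m:=s+\lfloor3(A+s)/4\rfloor,\qquad d:=\frac{s(s+1)}{2A}.$$
Define $G(i):=1$ for $i\le0$, and
$$(A+s)\,G(i)=\sum_{j=1}^sG(i-j)\qquad(i\ge1). \tag{9}$$
Put $y_j:=\dfrac{1-G(j-s)}{1-G(1)}$ for $1\le j\le m$, and $y_j:=0$ for $j>m$.

By Lemma 4(a) below, there is a random integer $D\ge0$ with $\mathbb P[D\ge i]=G(i)$, and its mean is $d$. For $j\ge1$, let
$$X_j:=\frac{G(j-s)}{G(j)}\,\mathbf 1[D\ge j]+y_j\,\mathbf 1[D=0].$$
Then $\mathbb E[X_j]=1$ for $j\le m$, and $\mathbb E[X_j]\le1$ for all $j$. The first term creates the gap. The second makes a fresh round valuable enough for the restart property to hold.

*The round.* Take $L\ge m$ large, and then $M$ much larger. The items are $c_0$ and the members of $L$ disjoint groups of size $M$. Let $c_j$ be a uniformly random member of group $j$, all these choices being independent of each other and of $D$. The objective is
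$$f(S,\eta):=(A+1)\,\mathbf 1[S\ne\emptyset]+\sum_{j=1}^LX_j\,\mathbf 1[c_j\in S],$$
which is monotone submodular in $S$.

For $j<L$, the local state of $c_j$ names $c_{j+1}$. For each $0\le j\le L$, the bit $\mathbf 1[D>j]$ is shared among $c_0,\dots,c_j$, using fresh randomness. All other items have a blank state.

*The restart property.* Following the list $c_0,c_1,\dots$ shows that, for $k\ge1$,
$$\phi(k)\ge A+\min\{k,m+1\}. \tag{10}$$
Consider a partial state on $S\ne\emptyset$. Reveal the whole list to the continuing policy and add $c_0$ to $S$ for free, which does not change $f$. Let $i\ge1$ be the first index with $c_i\notin S$; if there is none, nothing can be gained. The information available about $D$ is exactly $\min\{D,i\}$.

* If $D=0$, Lemma 4(c) bounds the gain of $k$ items by the right-hand side of (10).
* If $1\le D<i$, all remaining gains are zero.
* Suppose $D\ge i$. Shares that do not complete a bit can be regarded as coins of the policy. Fix all coins, and let $J$ be the set of list positions it selects when every bit it completes equals $1$. Once a completed bit equals $0$, all of $c_1,\dots,c_D$ have been selected and nothing more can be gained. The gain is therefore at most $\sum_{j\in J}X_j$, whose conditional expectation is $\sum_{j\in J}G(j-s)/G(i)$. By Lemma 4(b), this is at most the right-hand side of (10).

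*Policies with a fixed budget.* We claim that $\phi(k)\le A+k+1$ when $M$ is large. For $k>L$, this follows from $\mathbb E[f(V,\eta)]\le A+1+L$.

For $k\le L$, call a step *lucky* if it selects some $c_j$ before $c_{j-1}$. Until the first lucky step, each list item not yet named is uniform among the unselected members of its group. So a lucky step occurs with probability at most $L/(M-L)$.

Without lucky steps, the selected list items form a prefix, and $f\le A+1+\sum_{j<k}X_j$. For $k\ge1$, this bound has expectation at most $A+k$. Since $f$ is bounded independently of $M$, the claim follows.

*A policy with a variable budget.* Follow the list until a completed bit equals $0$ or the list ends. This selects $1+\min\{D,L\}$ items, which is at most $1+d$ in expectation. Its value is $A+1+\sum_{j=1}^LG(j-s)$, which is at least $A+s+d$ for large $L$.

By Lemma 1, repeating the round gives
$$\liminf_{T\to\infty}\frac{OPT}{OPT_P}\ge\frac{A+s+d}{A+d+2}.$$
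As $A\to\infty$, we have $s/A\to\sqrt2$ and $d/A\to1$. The ratio therefore tends to $1+1/\sqrt2$. ∎

This round is not adaptive submodular, since learning the name of $c_j$ can raise its expected increment. Any improvement of $1+1/\sqrt2$ for SBMSm must therefore use adaptive submodularity.

### 4.4 Technical Lemmas

**Lemma 3.** *Suppose a round has the restart property. If a policy has value $v$ and selects $K$ items with $\mathbb E[K]\le d$, then for every real $s>0$,*
$$v\le\frac1s\int_0^s\phi(x)\,dx+\frac ds\,\phi(s).$$

*Proof.* Let $a_i$ be the expected gain of step $i$, counted as zero if the policy has stopped. The policy's coins and its first $j$ observations determine whether $K>j$. Conditioning on them and using the restart property gives
$$a_{j+1}+\dots+a_{j+k}\le\mathbb P[K>j]\,\phi(k). \tag{11}$$

Let $a(x):=\sum_{i\ge1:\,x<i\le x+s}a_i$. Each step is counted on an interval of length $s$, so $\int_{-s}^\infty a(x)\,dx=sv$.

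For $-s\le x<0$, (11) gives $a(x)\le\phi(x+s)$. For each integer $j\ge0$, it gives
$$\int_j^{j+1}a(x)\,dx\le\mathbb P[K>j]\int_0^1\phi(\lfloor u+s\rfloor)\,du=\mathbb P[K>j]\,\phi(s).$$
Adding these bounds proves the lemma. ∎

**Lemma 4.** *The sequences in the proof of Theorem 5 satisfy the following.*

*(a) $G$ is positive and non-increasing, and $\sum_{i\ge1}G(i)=d$.*

*(b) If $i\ge1$ and $J$ consists of at most $k$ integers, all at least $i$, then $\sum_{j\in J}G(j-s)\le G(i)\,(A+\min\{k,m+1\})$.*

*(c) If $J$ consists of at most $k$ positive integers, then $\sum_{j\in J}y_j\le A+\min\{k,m\}$.*

*Proof.* Since $A\ge12$, we have $s+1\le3A/2$.

(a) Positivity is clear. Subtracting consecutive instances of (9) gives, for $i\ge1$,
$$(A+s)\big(G(i)-G(i+1)\big)=G(i-s)-G(i). \tag{12}$$
Since $G(1)=s/(A+s)<1$, monotonicity follows by induction. Then (9) gives $G(i)\le G(1)G(i-s)$, so $R(i):=\sum_{j\ge i}G(j)$ is finite. Summing (9) over all indices at least $i$ yields
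$$A\,R(i)=\sum_{j=1}^s(s+1-j)\,G(i-j). \tag{13}$$
For $i=1$, this says that $R(1)=d$.

(b) The difference $G(j-s)-G(i)$ is non-negative for $i\le j<i+s$ and non-positive for larger $j$. By (9), the first $s$ differences add up to $A\,G(i)$. This gives the bound $(A+k)G(i)$.

In (13), the two factors are oppositely ordered in $j$. Chebyshev's sum inequality and (9) give
$$R(i)\le\frac{s+1}{2A}(A+s)G(i)\le\tfrac34(A+s)G(i).$$
Hence $\sum_{j\ge i}G(j-s)=(A+s)G(i)+R(i)\le(A+m+1)G(i)$.

(c) By (12), $1-G(i+1)\le\big(1+\frac1{A+s}\big)(1-G(i))$. So $y_{s+i}\le e^{(i-1)/(A+s)}$ for $i\ge1$. Since $y_j=0$ unless $s<j\le m$,
$$\sum_j(y_j-1)^+\le\int_0^{3(A+s)/4}\big(e^{u/(A+s)}-1\big)\,du=(A+s)\big(e^{3/4}-\tfrac74\big)\le A.$$
The last step uses $A+s\le5A/2$ and $e^{3/4}<2.12$. At most $\min\{k,m\}$ of the terms indexed by $J$ are non-zero, and the claim follows. ∎

## 5 Conclusions

The factor $1-1/e$ is out of reach for partially adaptive policies in SBMSm. With unlimited computation, their worst-case factor is below $5/8$. In polynomial time it is at most $\rho^*\approx0.549$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and this is tight for search rounds with efficiently computable probabilities.

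Two intervals remain open. For $B\ge(2+\sqrt2)n$, the gap of SBMSm lies between $1.6$ and $1+1/\sqrt2$. The worst-case factor of MultiGr with exact increments is at least $0.370$, and we do not know whether any efficient partially adaptive policy reaches $\rho^*$ on all instances. It would also be interesting to remove the condition on $B$ from Theorem 4.

## Appendix A: The Remaining Case of Theorem 4

Suppose that round $r$ has $d:=d_r>(1-1/\sqrt2)B$. Write $\phi:=\phi_r$, $K:=K_r$ and $v':=OPT-v_r$. Since $K\le B$, we have $v_r\le\phi(B)\le OPT_P$, and so
$$v'\ge OPT-OPT_P. \tag{14}$$
If $d=B$, then $v'=0$ and we are done. Otherwise, let
$$Q(y):=\sum_{t\ne r}\phi_t\Big(\frac{y\,d_t}{B-d}\Big).$$
By (F1),
$$\phi(B-y)+Q(y)\le OPT_P\qquad(0\le y\le B). \tag{15}$$

Apply Lemma 3 to each round $t\ne r$ with $s=yd_t/(B-d)$. Summing gives, for $y>0$,
$$v'\le\frac1y\int_0^yQ(x)\,dx+\frac{B-d}y\,Q(y). \tag{16}$$
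Since $Q$ is non-decreasing, it follows that $Q(y)\ge yv'/B$ for $y\le d$.

For round $r$, inequality (11) and $K\le B$ give
$$v_r\le\phi(x)+\mathbb P[K>x]\,\phi(B-x)$$
for every integer $x\in[0,B]$. This extends to real $x\in(j,j+1)$: the inequality holds at both endpoints with the coefficient $\mathbb P[K>j]$, and we interpolate.

Now average over $x\in[0,B]$. The function $\mathbb P[K>x]$ takes values in $[0,1]$ and has integral at most $d$, while $\phi(B-x)$ is non-negative and non-increasing. Hence
$$v_r\le\frac1B\int_0^B\phi(x)\,dx+\frac1B\int_0^d\phi(B-x)\,dx .$$
Adding (16) with $y=B$ and using (15), we obtain
$$OPT\le2\,OPT_P-\frac1B\int_0^dQ(y)\,dy\le2\,OPT_P-\frac{d^2}{2B^2}\,v' .$$
Finally, $d^2/(2B^2)>(1-1/\sqrt2)^2/2>1/24$. Together with (14), this gives $25\,OPT\le49\,OPT_P$. ∎
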